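# On the Projection of a Time-Dependent Model for the Unit Demand Vehicle Routing Problem: A Description within a Factor of Two in Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godinho, Gouveia, Magnanti, Pesneau and Pires showed that the linear programming relaxation of a time-dependent model for unit-demand vehicle routing implies certain flow bounding and double-jump inequalities, under conditions on the node partitions involved. They asked whether these conditions are needed. We show that the conditions can be dropped for all instances if and only if the capacity $Q$ is at most 4, and we give weighted flow bounding inequalities that are implied for every partition.

Our main result is a converse. Let $P(Q)$ be the projection of the relaxation onto the design variables, on a complete directed graph with $n$ nodes. For $Q\ge3$ we give explicit inequalities, with coefficients in $\{0,\dots,Q\}$ and separable by one maximum flow computation, which together with the assignment constraints define a polytope between $P(Q)$ and $P(2Q-3)$. The value $2Q-3$ is best possible for this family, and the description is exact for $Q=3$. In contrast, for $n\ge Q\ge10$, the single-commodity flow model with the flow bounding and double-jump inequalities that meet the earlier conditions guarantees only capacity $\Theta(Q\log(2n/Q))$. For $Q\ge8$, an integer system defining a polytope between $P(Q)$ and $P(3\lfloor Q/2\rfloor-3)$ needs coefficients that grow exponentially with $n/Q$.

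**Keywords:** Vehicle Routing Problem, Time-dependent Formulations, Projection, Jump Inequalities

## 1. Introduction

An instance of the unit-demand Capacitated Vehicle Routing Problem (CVRP) consists of a directed graph on $V=\{1,\dots,n\}$, arc costs and a capacity $Q$. Node 1 is the depot and the other nodes are customers. One must cover each customer exactly once, at least cost, by routes through the depot that serve at most $Q$ customers each.

A standard way to understand an extended formulation of this problem is to project it onto the design variables. Gouveia (1995) showed that the single-commodity flow model SCF of Gavish and Graves (1978) projects onto the multistar inequalities of Araque, Hall and Magnanti (1990). Letchford and Salazar-González (2006) derived multistar and hypotour-like inequalities from set partitioning. They later compared stronger flow and column generation relaxations (2015, 2019).

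Godinho, Gouveia, Magnanti, Pesneau and Pires (2007), cited below as GGMPP, studied a modification MPQ of the formulation of Picard and Queyranne (1978). Its relaxation is the unit-demand case of the $q$-route relaxation (Christofides, Mingozzi and Toth (1981)). They proved that it dominates the relaxation of SCF. They also proved that it implies several classes of inequalities built from the jumps of Dahl (1999), and they left open whether two of these classes are implied in full. Related models appear in Godinho, Gouveia and Magnanti (2008), Godinho, Gouveia and Pesneau (2014) and the survey of Gouveia, Leitner and Ruthmair (2019). The projection results for MPQ that we know of all exhibit implied inequalities, without bounding how much of the projection those inequalities miss.

In this paper we settle both questions of GGMPP, extend their flow bounding theorem to all partitions, and prove such a bound. A point that satisfies the assignment constraints and our inequalities for capacity $Q$ extends to a solution of the relaxation of MPQ for capacity $2Q-3$, whatever the number of nodes. The approximation is in the capacity and needs no assumption on the costs.

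We borrow tools from flows over time. Time-expanded networks and their cuts are due to Ford and Fulkerson (1958). Inequalities (3.4) below are an instance of Klinz's feasibility criterion for transshipments over time (see Hoppe and Tardos (2000)). Averaging over time to get a static flow on short paths is the device of Fleischer and Skutella (2007). That device gives a flow bounded above by $x$, whereas MPQ requires a flow equal to $x$. We obtain equality by appending to a flow over time its own complement.

Section 2 recalls the two formulations. Sections 3 and 4 treat implied inequalities with and without the flow variables. Section 5 states the converse and the results that delimit it. The proofs are in the Appendix.

## 2. The Single-Commodity and the Time-Dependent Formulations

We assume that $Q\ge3$ and that the graph is complete and has no loops. Let $N=V\setminus\{1\}$. A *customer arc* has both ends in $N$. We write $g(A,B)=\sum_{i\in A,j\in B}g_{ij}$, $t^+=\max\{t,0\}$ and $x^R_{ij}=x_{ji}$. Let *Assign* be the set of $x\ge0$ with $x(V,j)=x(j,V)=1$ for all $j\in N$.

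The relaxation $\mathrm{SCF}_L$ consists of $x\in Assign$ and

$$
\begin{aligned}
&f(V,j)-f(j,V)=1,\quad x_{1j}\le f_{1j}\le Qx_{1j},\quad f_{j1}=0 && j\in N,\\
&x_{ij}\le f_{ij}\le (Q-1)x_{ij} && i,j\in N,\ i\neq j.
\end{aligned}
$$

The relaxation $\mathrm{MPQ}_L$ uses a flow $z\ge0$ in a layered graph with nodes $j^h$, for $j\in N$ and $1\le h\le Q$. The depot has an arc to every $j^h$, each $i^{h-1}$ has an arc to $j^h$ for $j\ne i$, and layer $Q$ returns to the depot. With $z^h_{ij}$ the flow on the copy of $(i,j)$ that enters layer $h$, where the return arcs have $h=Q+1$, we set

$$x_{ij}=\sum_h z^h_{ij},\qquad f_{ij}=\sum_h(Q-h+1)z^h_{ij},$$

and require $x\in Assign$.

A *$Q$-walk* is a closed walk $(1,v_1,\dots,v_m,1)$ with $1\le m\le Q$ and all $v_h\in N$. Customers may repeat, and $m$ is the *size* of the walk. Decomposing $z$ into paths shows that a solution of $\mathrm{MPQ}_L$ is a nonnegative combination of $Q$-walks whose arc counts add up to a point $x\in Assign$. The traversal that enters $v_h$ contributes $m-h+1$ to $f$.

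We let $P(Q)$ be the set of these points $x$. An inequality is *implied* if every solution of $\mathrm{MPQ}_L$ satisfies it. We address three questions.

**Q1.** Are all the flow bounding and conditional double-jump inequalities of GGMPP implied?

**Q2.** Is there a version of their flow bounds that needs no condition on the partition?

**Q3.** How closely can explicit inequalities describe $P(Q)$?

## 3. Inequalities Implied by MPQ in the $x_{ij}$ and $f_{ij}$ Space

We encode an ordered partition by a *level function* $\ell$, which has $\ell_1=0$ and positive integer values on $N$. Its classes are $S_t=\{j:\ell_j=t\}$, and its jump term is

$$J_\ell(x)=\sum_{(i,j)}(\ell_j-\ell_i-1)^+x_{ij}.$$

### 3.1 The Condition on the Partition Is Needed

Let $1\le k\le Q-2$, let $\ell$ have range $\{0,\dots,k+1\}$, and let $S'=S_{k+1}$ and $S\subseteq N\setminus S'$. Inequalities (5.6a/b) of GGMPP read

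$$f(S',S)\le(Q-1-k)\,x(S',S)+J_\ell(x),\tag{3.1a}$$
$$f(S,S')\ge(k+1)\,x(S,S')-J_\ell(x^R).\tag{3.1b}$$

Their Proposition 5.1 shows that these are implied when $S\subseteq S_1\cup S_2$, a condition that is automatic for $k\le2$. No further class can be allowed.

**Proposition 3.1.** *Let $3\le r\le k\le Q-2$. For suitable $n$, each of (3.1a) and (3.1b) has*

*i) an instance with $S\subseteq S_r$ and $|S|=|S'|=1$ that is not implied;*

*ii) an instance with $S\subseteq S_r$ and $|S|=|S'|=2$ that an integer CVRP solution violates.*

*Hence all inequalities (3.1a/b) are implied for every $n$ if and only if $Q\le4$.*

### 3.2 Flow Bounds for Arbitrary Partitions

The inequalities of Propositions 5.1 and 5.2 of GGMPP have a common form, if we read their (5.7b) as the mirror image of their (5.7a). For $\ell\le Q$ and a set $F$ of customer arcs $(i,j)$ with $\ell_j\le2$, this form is

$$\sum_{(i,j)\in F}\big(f_{ij}-(Q-\ell_i)x_{ij}\big)\le J_\ell(x),\qquad \sum_{(i,j)\in F}\big(\ell_ix_{ji}-f_{ji}\big)\le J_\ell(x^R).\tag{3.2}$$

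We extend it in two ways. Arcs may end at any level, provided that they are weighted. Levels may also reach $Q+1$, and each node at that level adds one unit to the left side. For $\ell\le Q+1$, put $\bar\ell_i=\min\{\ell_i,Q\}$ and

$$\theta_{ij}=\min\Big\{1,\ \frac{(\bar\ell_i-\ell_j+1)^+}{\bar\ell_i-1}\Big\},$$

with $\theta_{ij}=1$ when $\ell_i=1$.

**Proposition 3.2.** *For every level function $\ell\le Q+1$ and every set $F$ of customer arcs, the following inequalities are implied:*

$$|S_{Q+1}|+\sum_{(i,j)\in F}\theta_{ij}\big(f_{ij}-(Q-\bar\ell_i)x_{ij}\big)\le J_\ell(x),\tag{3.3a}$$
$$|S_{Q+1}|+\sum_{(i,j)\in F}\theta_{ij}\big(\bar\ell_ix_{ji}-f_{ji}\big)\le J_\ell(x^R).\tag{3.3b}$$

Since $\theta_{ij}=1$ whenever $\ell_j\le2$, this contains (3.2). It also repairs (3.1a/b) for arbitrary $S$: multiply the $f$ and $x$ terms of the arcs between $S'$ and $S\cap S_r$, for $r\ge3$, by $(k+2-r)/k$.

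The case $F=\emptyset$ will matter in Section 5:

$$J_\ell(x)\ge|S_{Q+1}|,\qquad J_\ell(x^R)\ge|S_{Q+1}|\qquad\text{for all }\ell\le Q+1.\tag{3.4}$$

## 4. Inequalities Implied by MPQ in the $x_{ij}$ Space

### 4.1 Conditional Double Jumps

Let $p,q\ge2$ with $p+q=Q+1$. Take level functions $\ell$ and $\rho$ with ranges $\{0,\dots,p\}$ and $\{0,\dots,q\}$, and suppose that $A=\ell^{-1}(p)$ and $B=\rho^{-1}(q)$ are disjoint. Let $CDJ$ be the set of arcs $(i,j)$ with $\ell_j\ge\ell_i+2$ or $\rho_i\ge\rho_j+2$. Inequality (6.4') of GGMPP is

$$x(A,B)\le x(CDJ).\tag{4.1}$$

**Proposition 4.1.** *i) Inequality (4.1) is implied if $\ell\le2$ on $B$ and $\rho\le2$ on $A$. This always holds when $p,q\le3$.*

*ii) If $p\ge4$ or $q\ge4$, then for suitable $n$ some inequality (4.1) with $|A|=|B|=1$ is not implied, and some inequality (4.1) with $|A|=|B|=2$ is violated by an integer solution.*

*Hence all inequalities (4.1) are implied for every $n$ if and only if $Q\le4$.*

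Part i) is essentially Proposition 6.1 of GGMPP. That proposition also lists $p\le3$ as sufficient on its own. Part ii) shows that this case needs the condition on $A$ as well.

### 4.2 Set-Jump Inequalities

A level $\ell_j$ can be viewed as the set $\{1,\dots,\ell_j-1\}$. We now give each customer an arbitrary set $X_j\subseteq\{1,\dots,Q\}$. Define

$$a_{1j}=|X_j|,\qquad a_{j1}=0,\qquad a_{ij}=\big|\{t:\ 2\le t\le Q,\ t\in X_j,\ t-1\notin X_i\}\big|\quad(i,j\in N),$$

and $T=\{j\in N:Q\in X_j\}$. The *set-jump inequality* of these sets is

$$\sum_{(i,j)}a_{ij}x_{ij}\ge|T|.\tag{4.2}$$

The sets $X_j=\{1,\dots,\ell_j-1\}$ give the first inequality in (3.4). If $X_j=\{1,\dots,Q\}$ on a set $S$ and $X_j=\{Q\}$ on $\bar S=N\setminus S$, then (4.2) reduces on *Assign* to the multistar inequality

$$Qx(1,S)+(Q-1)x(\bar S,S)\ge|S|+x(S,\bar S).$$

Let $R(Q)$ be the set of points of *Assign* that satisfy all inequalities (4.2).

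**Proposition 4.2.** *The inequalities (4.2) are implied. Over Assign they can be separated by one maximum flow computation on $O(Qn)$ nodes. A point $x\in Assign$ lies in $R(Q)$ if and only if there are vectors $y^1,\dots,y^Q$ on the customer arcs with*

$$y^1=0,\quad y^Q=x,\quad 0\le y^t\le x,\quad y^{t+1}(j,N)\le x_{1j}+y^t(N,j)\quad(j\in N,\ 1\le t<Q).\tag{4.3}$$

To interpret (4.3), let $x$ circulate for $Q$ steps and colour everything that leaves the depot. Then $y^t$ is the coloured flow at step $t$, and (4.3) says that all uncoloured flow can be driven out within $Q$ steps.

## 5. Relating the Inequalities to the Projection of MPQ

### 5.1 A Description within a Factor of Two

**Theorem 5.1.** *For every $Q\ge3$ and every $n$,*

$$P(Q)\subseteq R(Q)\subseteq P(2Q-3).$$

*For every $Q\ge3$ there is an $n$ for which $R(Q)\not\subseteq P(2Q-4)$.*

In particular, for arbitrary costs, the minimum over $R(Q)$ lies between the $\mathrm{MPQ}_L$ bounds for capacities $2Q-3$ and $Q$. For $Q=3$ the three polytopes coincide and have a short description.

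**Corollary.** *$P(3)$ is the set of $x\in Assign$ with $x(A,B)\le x(1,A)+x(B,1)$ for all $A,B\subseteq N$.*

These are inequalities (6.1) of GGMPP for $Q=3$, without the requirement that the two sets be disjoint.

Ordinary partitions already give a constant factor. Thus the extended flow bounds (3.3a/b) have a converse of their own.

**Proposition 5.2.** *Every $x\in Assign$ that satisfies (3.4) lies in $P(4Q-1)$.*

### 5.2 Comparison with the Earlier Inequalities

No factor independent of $n$ holds for SCF, even after adding (3.2) and the double jumps of Proposition 4.1 i). Logarithms are to base 2.

**Proposition 5.3.** *Let $n\ge Q$.*

*i) Every solution of $\mathrm{SCF}_L$ has $x\in P\big(12Q+8Q\lceil\log(n/Q)\rceil\big)$.*

*ii) Let $Q\ge10$. Some solution of $\mathrm{SCF}_L$ satisfies (3.2), the inequalities of Proposition 4.1 i), and the generalized subtour elimination constraints $x(V\setminus S,S)\ge\lceil|S|/Q\rceil$ for $S\subseteq N$, and yet has $x\in P(L)$ only if $L\ge\frac{Q}{16}\log(2n/Q)$.*

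### 5.3 A Limit for Inequalities with Small Coefficients

Some constant factor must be lost by any family with moderate coefficients.

**Proposition 5.4.** *Let $Q\ge8$, $s\ge1$ and $n>11(2s+1)Q$. There is a point $x\in Assign\setminus P(3\lfloor Q/2\rfloor-3)$ with the following property. Every inequality with integer coefficients and integer right side that is valid for $P(Q)$ and violated by $x$ has a coefficient of absolute value at least $2^s/(3\cdot1980^2)$.*

So, for $Q\ge8$, an exact description of $P(Q)$ needs coefficients exponential in $n/Q$. As $Q$ grows, the best capacity factor attainable with coefficients subexponential in $n$ lies between $3/2$ and $2$. We have not determined its value.

## References

J. R. Araque, L. Hall and T. L. Magnanti, "Capacitated trees, capacitated routing and associated polyhedra," CORE Discussion Paper 90-61, 1990.

N. Christofides, A. Mingozzi and P. Toth, "Exact algorithms for the vehicle routing problem, based on spanning tree and shortest path relaxations," Mathematical Programming, 20, 255-282, 1981.

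G. Dahl, "Notes on polyhedra associated with hop-constrained paths," Operations Research Letters, 25, 97-100, 1999.

L. Fleischer and M. Skutella, "Quickest flows over time," SIAM Journal on Computing, 36, 1600-1630, 2007.

L. R. Ford and D. R. Fulkerson, "Constructing maximal dynamic flows from static flows," Operations Research, 6, 419-433, 1958.

B. Gavish and S. Graves, "The travelling salesman problem and related problems," Working Paper, Operations Research Center, MIT, 1978.

M. T. Godinho, L. Gouveia and T. L. Magnanti, "Combined route capacity and route length models for unit demand vehicle routing problems," Discrete Optimization, 5, 350-372, 2008.

M. T. Godinho, L. Gouveia, T. L. Magnanti, P. Pesneau and J. Pires, "On a time-dependent model for the unit demand vehicle routing problem," CIO Working Paper 11/2007, 2007.

M. T. Godinho, L. Gouveia and P. Pesneau, "Natural and extended formulations for the time-dependent traveling salesman problem," Discrete Applied Mathematics, 164, 138-153, 2014.

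L. Gouveia, "A result on projection for the vehicle routing problem," European Journal of Operational Research, 85, 610-624, 1995.

L. Gouveia, M. Leitner and M. Ruthmair, "Layered graph approaches for combinatorial optimization problems," Computers & Operations Research, 102, 22-38, 2019.

B. Hoppe and É. Tardos, "The quickest transshipment problem," Mathematics of Operations Research, 25, 36-62, 2000.

A. Itai, "Two-commodity flow," Journal of the ACM, 25, 596-611, 1978.

A. N. Letchford and J. J. Salazar-González, "Projection results for vehicle routing," Mathematical Programming, 105, 251-274, 2006.

A. N. Letchford and J. J. Salazar-González, "Stronger multi-commodity flow formulations of the capacitated vehicle routing problem," European Journal of Operational Research, 244, 730-738, 2015.

A. N. Letchford and J. J. Salazar-González, "The capacitated vehicle routing problem: stronger bounds in pseudo-polynomial time," European Journal of Operational Research, 272, 24-31, 2019.

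J. C. Picard and M. Queyranne, "The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling," Operations Research, 26, 86-110, 1978.

## Appendix

We first prove the results on implied inequalities, then the counterexamples, and finally the results of Section 5.

**Lemma 1.** *Fix sets $X_j$ as in Section 4.2, and let $b_{ij}(h)=|\{t: h\le t\le Q,\ t\notin X_j,\ t-1\in X_i\}|$. Every $Q$-walk $(1,v_1,\dots,v_m,1)$ satisfies*

$$|\{h:v_h\in T\}|+\sum_{h=2}^m b_{v_{h-1}v_h}(h)\ \le\ a_{1v_1}+\sum_{h=2}^m a_{v_{h-1}v_h}.$$

**Proof:** Let $\pi_h=|X_{v_h}\cap\{h,\dots,Q\}|$. Let $\tau_h=1$ if $v_h\in T$, and $\tau_h=0$ otherwise.

Take $h\ge2$ and $(i,j)=(v_{h-1},v_h)$. Among $t\in\{h,\dots,Q\}$, exactly $\pi_h$ values have $t\in X_j$, and exactly $\pi_{h-1}-\tau_{h-1}$ have $t-1\in X_i$. Hence

$$\pi_h-\pi_{h-1}+\tau_{h-1}\le a_{ij}-b_{ij}(h).$$

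Sum over $h$. To conclude, use $\pi_1=a_{1v_1}$ and $\pi_m\ge\tau_m$, which holds because $m\le Q$. □

**Proof of Proposition 3.2:** Take $X_j=\{1,\dots,\ell_j-1\}$. Then $T=S_{Q+1}$ and $a_{ij}=(\ell_j-\ell_i-1)^+$ on every arc. For $h\ge2$,

$$b_{ij}(h)=\big(\min\{\bar\ell_i-h+1,\ \bar\ell_i-\ell_j+1\}\big)^+\ \ge\ \theta_{ij}(\bar\ell_i-h+1).\tag{A.1}$$

The inequality is trivial if $\bar\ell_i-h+1\le0$. Otherwise it follows from $\theta_{ij}\le1$, the definition of $\theta_{ij}$, and $\bar\ell_i-h+1\le\bar\ell_i-1$.

A traversal of $(i,j)$ that enters $v_h$ carries flow $\varphi\le Q-h+1$, so $\varphi-(Q-\bar\ell_i)\le\bar\ell_i-h+1$. In Lemma 1, use (A.1) on the arcs of $F$ and $b\ge0$ on the others. Add the resulting inequalities with the weights of the walks. Each customer is visited with total weight 1, so we obtain (3.3a).

For (3.3b), apply Lemma 1 to the reversed walks. A traversal of $(j,i)$ with flow $\varphi$ becomes a traversal of $(i,j)$ with $h=\varphi+1$, and then $\bar\ell_i-h+1=\bar\ell_i-\varphi$. □

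**Proof of Proposition 4.2:** Adding the inequalities of Lemma 1 over the walks, with $b\ge0$, shows that (4.2) is implied.

For $x\in Assign$, build a network $\mathcal N(x)$ with a source, a sink and nodes $j^t$, for $j\in N$ and $1\le t\le Q$. Its arcs are:

- from the source to each $j^t$, with capacity $x_{1j}$;
- from $i^{t-1}$ to $j^t$, with capacity $x_{ij}$;
- from $j^Q$ to the sink, with capacity 1.

The cut whose sink side contains exactly the nodes $j^t$ with $t\in X_j$ has capacity $\sum a_{ij}x_{ij}+|N|-|T|$. A minimum cut therefore solves the separation problem, and $x\in R(Q)$ if and only if there is a flow of value $|N|$.

The capacities entering $j^Q$ add up to 1, so such a flow saturates all of them. Its values on the arcs from layer $t-1$ to layer $t$ then form vectors $y^t$ satisfying (4.3).

Conversely, take a solution of (4.3) and saturate all source and sink arcs. Inflow is then at least outflow at every $j^t$, and $|N|$ units reach the sink. So every cut has capacity at least $|N|$. □

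**Proof of Proposition 3.1:** Use customers $i,i'$ at level $k+1$, customers $j,j'$ at level $r$, a customer $w_t$ at level $t$ for each $t=1,\dots,k$, and customers $d_1,\dots,d_{Q-4}$ at level 1. Let $S'=\{i,i'\}$ and $S=\{j,j'\}$. Take the routes

$$(1,i,j,i',j',d_1,\dots,d_{Q-4},1),\qquad(1,w_1,\dots,w_k,1).$$

Only $(1,i)$ and $(j,i')$ can contribute to the jump term, and $J_\ell(x)=k+(k-r)$. Also $x(S',S)=2$ and $f(S',S)=(Q-1)+(Q-3)$. Thus (3.1a) reads $2Q-4\le2Q-2-r$, which is false. After reversing both routes, (3.1b) reads $1+3\ge r+2$, which is also false. This proves ii).

For i), identify $i'$ with $i$ and $j'$ with $j$. Give weight $1/2$ to the first walk and add each trip $(1,d_t,1)$ with weight $1/2$. This is a solution of $\mathrm{MPQ}_L$, and both sides of each violated inequality are halved.

Finally, $Q\le4$ forces $k\le2$, and that case is covered by (3.2). □

**Proof of Proposition 4.1:** i) It suffices to check (4.1) on a single $Q$-walk. Consider the indices $h<p$ with $v_h\in A$ and $v_{h+1}\in B$. An arc outside $CDJ$ raises $\ell$ by at most one.

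For the first such index $h$, the first $h<p$ arcs raise $\ell$ by $p$, so one of them is in $CDJ$. For consecutive such indices $h<h'$, the subwalk from $v_{h+1}$ to $v_{h'}$ has at most $p-3$ arcs and raises $\ell$ by at least $p-2$. So it also contains an arc of $CDJ$. The traversals of $(A,B)$ with $h<p$ are thus matched to distinct traversals of $CDJ$ that occur before $v_{p-1}$.

If $h\ge p$, then $v_{h+1}$ has index $m-h<q$ in the reversed walk. The same argument with $\rho$ matches these traversals to distinct traversals of $CDJ$ that occur after $v_{p+1}$. This proves (4.1).

When $p,q\le3$, the hypothesis follows from $A\cap B=\emptyset$.

ii) Reversal exchanges $p$ and $q$, so assume $p\ge4$. Use the following customers and values $(\ell,\rho)$:

- $i,i'$ with $(p,q-1)$, and $j,j'$ with $(p-1,q)$;
- $w_t$ with $(t,1)$, for $1\le t\le p-2$;
- $d_t$ with $(1,t)$, for $1\le t\le q-1$.

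Take the routes $(1,i,j,i',j',d_{q-1},\dots,d_1,1)$ and $(1,w_1,\dots,w_{p-2},1)$. The first has $q+3\le Q$ customers. The only arc of $CDJ$ used is $(1,i)$, whereas $x(A,B)=2$.

For the single-node version, identify $i'$ with $i$ and $j'$ with $j$. Give the first walk weight $1/2$ and add $(1,d_{q-1},\dots,d_1,1)$ with weight $1/2$. Then $x_{ij}=1$ and $x(CDJ)=1/2$.

The last assertion follows because $p,q\le3$ when $Q\le4$, while $p=Q-1\ge4$ is allowed when $Q\ge5$. □

The remaining examples are described on weighted graphs. A *pattern* is a directed graph containing the depot, with nonnegative integer arc weights $\xi$, in which each node $v\ne1$ has in-weight and out-weight equal to a common value $d(v)\ge1$. A loop is allowed at $v\neq1$ if $d(v)\ge2$.

The *expansion* of a pattern replaces each $v\ne1$ by $d(v)$ customers and leaves the depot as a single node. It spreads the weight of each arc evenly over the arcs that join a copy of its tail to a different copy of its head. The result is a point $x\in Assign$.

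**Lemma 2.** *Every decomposition of $x$ into weighted walks gives a decomposition of $\xi$ with the same total weight on walks of each size, and conversely. If (4.3) is solvable on the pattern with $\xi$ in place of $x$, then $x\in R(Q)$.*

**Proof:** In one direction, replace each customer by its pattern node.

In the other direction, lift each pattern walk at random. Choose the first copy uniformly, and choose each later copy uniformly among the copies of the next node other than the current customer. By symmetry, each traversal is uniformly distributed over the copies of its arc. The probabilities give the weights of the lifted walks.

For the last claim, spread each $y^t$ evenly in the same way as $\xi$. The last constraint of (4.3) at a copy of $v$ is the constraint at $v$ divided by $d(v)$. □

**Proof of Theorem 5.1:** The first inclusion is part of Proposition 4.2.

*The second inclusion.* Let $x\in R(Q)$, and choose a solution of (4.3) that maximizes the sum of all its entries. Then

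$$y^{t+1}(j,N)=\min\{x(j,N),\ x_{1j}+y^t(N,j)\}\qquad(j\in N,\ 1\le t\le Q-2).\tag{A.2}$$

Otherwise some entry $y^{t+1}_{jk}<x_{jk}$ could be increased, and this only relaxes the constraint at $k$ for the next step.

We define a flow in a layered graph with $2Q-3$ layers. The depot sends $x_{1j}$ to $j^t$ for $1\le t\le Q-2$, and nothing to later layers. The arcs from layer $t-1$ to layer $t$ carry

$$u^t=\begin{cases}y^t,&2\le t\le Q-1,\\ x-y^{t-Q+2},&Q\le t\le2Q-3.\end{cases}$$

We claim that the flow from $j^t$ to the next layer never exceeds the flow into $j^t$.

- For $t\le Q-2$, this is (4.3).
- For $t=Q-1$, the outflow is $x(j,N)-y^2(j,N)$, which equals $(x(j,N)-x_{1j})^+$ by (A.2). By (4.3) with $y^Q=x$, this is at most the inflow $y^{Q-1}(N,j)$.
- For $Q\le t\le2Q-4$, put $r=t-Q+2$. By (A.2), the outflow is $\big(x(j,N)-x_{1j}-y^r(N,j)\big)^+$. The inflow is $x(N,j)-y^r(N,j)\ge0$. The claim follows from $x(j,N)-x_{1j}\le1-x_{1j}=x(N,j)$.
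- The last layer has no outflow.

Return the surplus at every $j^t$ to the depot and decompose the flow into paths. Each path gives a $(2Q-3)$-walk. These walks put total weight $(Q-2)x_{1j}$ on $(1,j)$. On a customer arc they put

$$\sum_{t=2}^{Q-1}y^t_{ij}+\sum_{t=2}^{Q-1}(x_{ij}-y^t_{ij})=(Q-2)x_{ij}.$$

By flow conservation they put $(Q-2)x_{j1}$ on $(j,1)$. Dividing all weights by $Q-2$ gives $x\in P(2Q-3)$.

*Tightness.* For $Q=3$, take a single route with three customers. For $Q\ge4$, take a pattern with a hub $v$ and:

- arcs $(1,v)$ and $(v,1)$, each of weight $2Q$;
- a loop at $v$, of weight $Q$;
- a circuit of weight $2Q+1$ from $v$ to $v$ through $Q-3$ new nodes, with consecutive arcs $e_0,\dots,e_{Q-3}$.

In any decomposition the walks have total weight $2Q$. The circuit has larger weight, so some walk goes around it twice. That walk has size at least $2(Q-3)+3=2Q-3$. By Lemma 2, the expansion is not in $P(2Q-4)$.

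To solve (4.3), let $y^t(e_k)$ be $0$, $Q$ or $2Q+1$ according as $t<k+2$, $t=k+2$ or $t>k+2$. On the loop, let $y^1=0$, $y^t=Q-t+2$ for $2\le t\le Q-1$, and $y^Q=Q$. Then $y^1=0$, $y^Q=\xi$ and $0\le y^t\le\xi$.

At the new nodes the last constraint of (4.3) holds with equality. At $v$ it reads

- $2Q\le2Q$, for $t=1$;
- $(2Q+1)+(Q-t+1)\le2Q+(Q-t+2)$, for $2\le t\le Q-2$;
- $(2Q+1)+Q\le2Q+3+Q$, for $t=Q-1$.

All of these hold, so the expansion lies in $R(Q)$. □

**Proof of the Corollary:** For $Q=3$, put $y=y^2$ and $y'=x-y$ on the customer arcs. Using *Assign*, system (4.3) becomes

$$y,y'\ge0,\qquad y(i,N)\le x_{1i},\qquad y'(N,j)\le x_{j1}.$$

This is a transportation problem. Each arc $(i,j)$ must split the amount $x_{ij}$ between a bin for its tail, of size $x_{1i}$, and a bin for its head, of size $x_{j1}$. By the max-flow min-cut theorem, it is feasible exactly when $x(A,B)\le x(1,A)+x(B,1)$ for all $A,B\subseteq N$. □

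**Proof of Proposition 5.2:** Add to $\mathcal N(x)$ waiting arcs from $j^t$ to $j^{t+1}$, of infinite capacity. In a finite cut each $X_j$ has the form $\{1,\dots,\ell_j-1\}$. So the first inequalities in (3.4) give a flow of value $|N|$.

Decompose this flow into paths and ignore the waiting arcs. For each $j\in N$ we obtain open walks from the depot to $j$, of total weight 1, each with at most $Q$ customer visits. Together these walks load the arcs by at most $Qx$. The same argument for $x^R$ gives walks from each $j$ to the depot.

Scale both families by $1/(2Q)$, and let $g$ be $x$ minus their loads. Then $g\ge0$. Also $g$ is a circulation, because the two families have opposite imbalances at each customer.

Put $\mu_1=g(1,N)$ and $\mu_j=1$ for $j\in N$, so that $g(i,V)\le\mu_i$ for all $i\in V$. Place mass $\mu_i/(2Q)$ at each node $i$. In each of $2Q$ rounds, move the fraction $g_{ij}/\mu_i$ of the mass at $i$ to $j$, for all $i$ with $\mu_i>0$ and all $j$, and leave the rest in place. Since $g$ is a circulation, each round preserves the mass at every node. Over all rounds, arc $(i,j)$ carries exactly $g_{ij}$.

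The trajectories that start at a customer $j$ have total weight $1/(2Q)$, and so do those that end there. Prefix the former with the walks to $j$, and extend the latter by the walks from $j$. The resulting closed walks add up to $x$, and each has at most $Q+2Q+(Q-1)$ customer visits. Splitting them at the depot gives $(4Q-1)$-walks. □

**Proof of Proposition 5.3:** i) We use a standard ball-growing argument. For $U\subseteq N$, the SCF constraints give $|U|\le f(V\setminus U,U)\le Qx(V\setminus U,U)$. Since $x$ is a circulation, the resulting bound $x(V\setminus U,U)\ge|U|/Q$ also holds for $x^R$.

Let $K=3Q+2Q\lceil\log(n/Q)\rceil$. By Proposition 5.2, it suffices to derive (3.4) for capacity $K$ from this bound. Take $\ell\le K+1$ with $S_{K+1}\ne\emptyset$, and let $U_t=\{j:\ell_j>t\}$. Then

$$J_\ell(x)=\sum_{t=1}^K x(\{i:\ell_i<t\},U_t),$$

and the $t$-th term is at least $|U_t|/Q-|S_t|$.

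Call $t$ *thin* if $|S_t|\le|U_t|/(2Q)$. A thin level contributes at least $|S_{K+1}|/(2Q)$, so $2Q$ thin levels prove the inequality.

Suppose there are fewer. Then more than $Q+2Q\lceil\log(n/Q)\rceil$ levels are not thin. At each of them, $|U_{t-1}|\ge|U_t|+1$ and $|U_{t-1}|\ge(1+\frac1{2Q})|U_t|$. Going down from $t=K$, the first $Q$ such levels raise the size above $Q$, and every further $2Q$ at least double it. Hence $|U_0|>n$, a contradiction.

ii) Let $c=\lfloor Q/8\rfloor$. Then $c\ge Q/16$ and $4c\le\min\{Q/2,Q-6\}$. Let $s\ge1$ be the largest integer with $c(2^{s+1}-2)\le n-1$. Then $2^{s+2}>n/c\ge8n/Q$, so $s>\log(2n/Q)$.

Put $D=cs$. Let $n_1,\dots,n_D$ list the numbers $2^s,2^{s-1},\dots,2$ in this order, each $c$ times, and let $n_{D+1}=0$. Take a pattern with nodes $C_1,\dots,C_D$ and depot $C_0$. Join $C_{t-1}$ and $C_t$ by arcs of weight $n_t/2$ in both directions, and give $C_t$ a loop of weight $(n_t-n_{t+1})/2$. Then $d(C_t)=n_t$.

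Expand the pattern, and serve any remaining customers by single trips. The resulting $x$ is symmetric. A walk that reaches $C_D$ has size at least $D$, so $x\in P(L)$ requires $L\ge cs\ge\frac{Q}{16}\log(2n/Q)$.

*The SCF constraints.* Let $r_t=2(n_t+\dots+n_D)/n_t$, so that $2\le r_t\le4c$. Put $g=r_tx$ on the arcs from $C_{t-1}$ to $C_t$, $g_{1j}=1$ on the single trips, and $g=0$ elsewhere. Then $g$ delivers one unit to each customer and $g\le4cx$.

Let $f=g+3x$ on the customer arcs and $f=g$ elsewhere. By the symmetry of $x$, $f$ also delivers one unit to each customer. On the customer arcs we have $3x\le f\le(Q-3)x$. Hence $(x,f)$ is feasible for $\mathrm{SCF}_L$.

*Inequalities (3.2).* For $(i,j)\in F$, the corresponding term in either sum is at most

$$(\ell_i-3)x_{ij}\le(\ell_i-\ell_j-1)^+x_{ji}.$$

The right sides are distinct terms of $J_\ell(x)=J_\ell(x^R)$.

*Double jumps.* Since $p+q\ge11$, one of $p,q$ is at least 4. Under the hypothesis of Proposition 4.1 i), every arc from $B$ to $A$ then lies in $CDJ$. So $x(CDJ)\ge x(B,A)=x(A,B)$.

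*Subtour constraints.* Let $\emptyset\ne S\subseteq N$. The flow $g$ shows that $x(V\setminus S,S)\ge2|S|/Q$. Since $\max\{1,2\alpha\}\ge\lceil\alpha\rceil$ for $\alpha>0$, it remains to show that $x(V\setminus S,S)\ge1$.

Suppose some class $C_t$ contains nodes $i\in S$ and $i'\notin S$. For $k\notin\{i,i'\}$ we have $x_{i'k}=x_{ki}$, and therefore

$$x(V\setminus S,S)\ge x(V\setminus S,i)+x(i',S\setminus\{i\})=x(V,i)=1.$$

Otherwise, $S$ contains a single-trip customer, or the first class $C_t$ contained in $S$ receives $n_t/2\ge1$ from outside $S$. □

**Proof of Proposition 5.4:** The construction chains gadgets that halve a quantity, in the spirit of Itai's (1978) encoding of linear equations by two-commodity flows.

Let $m=\lfloor Q/2\rfloor-1$. A *segment* is a path through $m$ new nodes. The pattern has hubs $u_1,v_1,\dots,u_s,v_s,u_{s+1}$. For each hub and each $\sigma\in\{0,1,2\}$ there are two paths:

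- a *$\sigma$-entry*, from the depot to the hub through $\sigma$ segments;
- a *$\sigma$-exit*, from the hub to the depot through $2-\sigma$ segments.

All exits have weight 3. The entries have the following weights.

| Hub | $\sigma=0$ | $\sigma=1$ | $\sigma=2$ |
|---|---|---|---|
| $u_1$ | 4 | 3 | 3 |
| $u_i$, $2\le i\le s$ | 4 | 2 | 3 |
| $v_i$ | 3 | 4 | 2 |
| $u_{s+1}$ | 2 | 3 | 3 |

For each $i\le s$, add three *links* of weight 1: a circuit $C_i$ from $u_i$ to itself through one segment, the arc $(u_i,v_i)$, and the arc $(v_i,u_{i+1})$.

Every node is balanced and has $d\in\{1,2,3,4,9,10,11\}$. The expansion has at most $(2s+1)(20m+11)\le11(2s+1)Q$ customers. Serve any other customers by single trips, and call the resulting point $x$. Every value of $d$ divides 1980, so $1980^2x$ is integral.

*The point $x$ is not in $P(3m)$.* Suppose that the pattern decomposes into $3m$-walks. Every walk visits a hub, so none passes through three segments. The *state* of a walk at a visit to a hub is the number of segments it has already passed. A walk that leaves by a $\sigma$-exit has state at most $\sigma$, and a walk that enters $C_i$ has state at most 1.

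Let $\alpha_i,\beta_i,\gamma_i$ be the weights of the traversals of $(u_i,v_i)$, $(v_i,u_{i+1})$ and $C_i$ that begin in state 0. Put $\beta_0=0$. Comparing arrivals with departures gives

$$
\begin{aligned}
4+\beta_{i-1}&\ge3+\alpha_i+\gamma_i&&\text{(state 0 at }u_i),\\
7+\gamma_i&\ge6+1+\alpha_i&&\text{(states 0 and 1 at }u_i),\\
3+\alpha_i&\ge3+\beta_i&&\text{(state 0 at }v_i),\\
2+\beta_s&\ge3&&\text{(state 0 at }u_{s+1}).
\end{aligned}
$$

In the second line, the 7 bounds the weight arriving by the 0-entry, by the 1-entry and from $v_{i-1}$. The first three lines give $\beta_i\le\alpha_i\le(1+\beta_{i-1})/2$. By induction $\beta_s<1$, which contradicts the fourth line. By Lemma 2, $x\notin P(3m)$.

*The point $x$ is close to $P(Q)$.* Let $t_i=1-2^{-i}$, so that $2t_i=1+t_{i-1}$. Cover each link of index $i$ by walks that consist of an entry, the link, and the exit indexed by the resulting state. Weight $t_i$ uses the 0-entry. The remaining weight $1-t_i$ uses the 2-entry if the link is $(u_i,v_i)$, and the 1-entry otherwise. All these walks have size $2m+2\le Q$. The weights left uncovered, for $\sigma=0,1,2$, are:

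| Hub | Entries | Exits |
|---|---|---|
| $u_1$ | $3,\ 5/2,\ 5/2$ | the same |
| $u_i$, $2\le i\le s$ | $4-2t_i,\ 1+t_i,\ 2+t_i$ | the same |
| $v_i$ | $3-t_i,\ 3+t_i,\ 2$ | $3-t_i,\ 3,\ 2+t_i$ |
| $u_{s+1}$ | $2,\ 3,\ 3$ | $2+2^{-s},\ 3-2^{-s},\ 3$ |

Join entries to exits of equal index as far as possible. At $v_i$, join the remaining part of the 1-entry to the 2-exit. These walks have size at most $2m+1$. What remains is weight $2^{-s}$ on the 1-entry and the 0-exit of $u_{s+1}$, and it forms a walk of size $3m+1\le2Q$.

Lift this decomposition by Lemma 2. Cut each long walk into two $Q$-walks by replacing one traversal of a customer arc $(i,j)$ with $(i,1)$ and $(1,j)$. This preserves the assignment constraints and gives $x^*\in P(Q)$ with $\|x-x^*\|_1\le3\cdot2^{-s}$.

Finally, let $\omega x\ge\omega_0$ be an integer inequality that is valid for $P(Q)$ and violated by our point $x$. Then

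$$1980^{-2}\le\omega_0-\omega x\le\omega(x^*-x)\le3\cdot2^{-s}\|\omega\|_\infty,$$

which is the stated bound. □
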